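# Social Learning at a Fixed Prior: Stationary Beliefs and Excludability across Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a society with a given prior learn from observed actions, whoever observes whom? Kartik, Lee, Liu, and Rappoport (2024) characterize learning at all priors, and prove necessity by selecting an unfavorable prior. On the complete network that selection is known to be unavoidable. I show that it can be avoided when learning is required on every network with expanding observations. Take finitely many states and actions, signals that rule out no state, and any full-support prior. (i) If different states have different signal distributions, then for almost every utility function, society learns on all such networks if and only if all stationary beliefs have adequate knowledge. (ii) For every utility function, society learns on all such networks and for all choice sets if and only if excludability holds, and one explicit deterministic network suffices as a test. An example shows that "almost every" cannot be dropped from (i).

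**Keywords:** social learning; networks; priors; information cascades; excludability.

## 1. Introduction

In the model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), agents with common preferences choose one after another. Each sees a private signal about an unknown state and the choices of some predecessors. Kartik, Lee, Liu, and Rappoport (2024), henceforth KLLR, determine when late agents choose correctly, allowing many states and any network with expanding observations. Their Theorem 1 says that society learns exactly when there is no *trap*, meaning no belief at which a private signal is worthless although knowing the state would be valuable. Their Theorem 2 says that, with finitely many states, society learns for every choice set exactly when preferences and information satisfy *excludability*.

In both theorems, learning means learning at every prior, and necessity is proved by starting society in a trap. That argument is silent about a society that starts elsewhere. KLLR point out this limitation, and their Conjecture SA.1 would have made excludability necessary at each full-support prior on the complete network. Chen (2026) refutes the conjecture. In Chen's example the set of traps has nonempty interior, yet the complete network learns from generic full-support priors outside it. One might conclude that KLLR's conditions ask too much of a society whose prior is given.

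This paper shows that the conditions are the right ones if learning is to be guaranteed whatever the network. Call learning *robust* at a prior if it occurs on every network with expanding observations. Throughout, states and actions are finite and no signal rules out a state.

**Stationary beliefs.** Fix a full-support prior and an action set, and suppose different states have different signal distributions. Theorem 1 shows that, for almost every utility function, learning is robust if and only if there is no trap. The trap need not be near the prior or have full support, and no order structure is imposed on signals or preferences. Explicit regularity conditions identify the utility functions covered. Example 2 shows that some must be excluded.

**Excludability.** When the choice set may vary, no utility function needs to be excluded. Theorem 2 exhibits one deterministic network, independent of preferences, information, and prior, that detects every failure of excludability. For some two-action choice set, learning then fails on this network at every full-support prior and in every equilibrium.

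**Methodology.** To prove necessity at a given prior, one must lead society into a trap using only the network. The agents remain Bayesian and have identically distributed signals. Theorem 3 shows that under the regularity conditions, if the complete network learns, then *every* full-support belief is exactly the posterior after some observation of actions in some finite network. Accurate agents, which exist because the complete network learns, are the components from which the failing network is built.

**Related literature.** The closest work is Chen (2026), which studies the complete network. Besides the counterexample, it introduces two conditions weaker than excludability. A failure of *escapability* precludes learning at some prior, and a failure of *pairwise escapability* precludes it at every full-support prior. Chen also obtains a prior-free characterization when signals have monotone likelihood ratios and each action is optimal on an interval of states. Earlier characterizations cover two states (Smith and Sørensen, 2000) and the utility of matching the state (Arieli and Mueller-Frank, 2021). The results here need none of these restrictions, but they vary the network, so they do not subsume results about the complete network.

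Acemoglu, Dahleh, Lobel, and Ozdaglar (2011) and Sugano (2026) pursue the opposite goal with two states. They design networks that learn despite bounded beliefs. Sugano uses copies of a finite network to move a belief into a desired interval, which is a one-dimensional relative of Theorem 3. Hązła, Jadbabaie, Mossel, and Rahimian (2018) build threshold gadgets from Bayesian agents by conditioning on an observed history, in order to prove computational hardness. Their state is binary, and they choose the agents' signal distributions as part of the construction.

## 2. Model

The state space $\Omega$ and action set $A$ are finite, and the common utility function is $u\in\mathbb R^{A\times\Omega}$. Signals lie in a standard Borel space. In state $\omega$ they have a density $f(\cdot|\omega)>0$ with respect to a reference probability measure. Hence an event involving finitely many agents has positive probability in one state if and only if it does in every state.

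**The game.** The state is drawn from a prior $\mu_0$. Agent $n=1,2,\dots$ observes a private signal, her neighborhood $B_n\subseteq\{1,\dots,n-1\}$, and the actions of its members. She then chooses $a_n\in A$ to maximize her expected utility. Signals are independent given the state. Neighborhoods are independent of one another, the state, and the signals. Their distributions are commonly known and constitute the *network*. An agent's *social belief* is her belief after seeing her neighbors' actions and before seeing her signal.

Equilibrium means Bayes Nash equilibrium. Fix a linear order on $A$. In the *ordered equilibrium*, each agent takes the first of her optimal actions. Under this rule, let $r_\mu(a|\omega)$ be the probability that an agent with social belief $\mu$ takes $a$ in state $\omega$.

**Expanding observations.** A network has *expanding observations* if $\mathbb P(B_n\subseteq\{1,\dots,K\})\to0$ for every $K$. An example is the *complete network*, where $B_n=\{1,\dots,n-1\}$.

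**Robust learning.** An equilibrium *learns* at $\mu_0$ if
$$\mathbb E[u(a_n,\omega)]\to\sum_\omega\mu_0(\omega)\max_a u(a,\omega).$$
For a full-support prior, this says that in each state the probability of an optimal action tends to one. There is *robust learning at $\mu_0$* if every equilibrium of every network with expanding observations learns at $\mu_0$. The same terms apply when agents are confined to a nonempty *choice set* $\tilde A\subseteq A$.

Let $\Omega_a$ be the set of states in which $a$ is uniquely optimal, and let $\Omega_{a,b}=\{\omega:u(a,\omega)>u(b,\omega)\}$. Call $u$ *nontrivial* if no action is optimal in every state.

## 3. Characterizations of Learning at a Fixed Prior

### 3.1. Stationary Beliefs and Adequate Knowledge

A belief $\nu$ is *stationary* if some action $a$ is optimal after almost every signal. That is, the following holds with $\eta=0$:
$$\sum_\omega \nu(\omega)f(s|\omega)\,[u(a,\omega)-u(d,\omega)-\eta]\ge0\quad\text{for all }d\ne a\text{ and a.e. }s.\tag{1}$$
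The belief has *adequate knowledge* if some action is optimal in every state in its support. A *trap* is a stationary belief without adequate knowledge, so its action $a$ is suboptimal in some state in its support. A trap is *strict* if (1) holds for some $\eta>0$.

I use the sufficiency half of KLLR's Theorem 1:

> **(K1)** If all stationary beliefs have adequate knowledge, there is robust learning at every prior.

The converse at a fixed prior requires some regularity. When each state has a unique optimal action $c(\omega)$, write $A^*=c(\Omega)$. A *reweighting* of $\mu_0$ is then a belief proportional to $\lambda_{c(\omega)}\mu_0(\omega)$ for some $\lambda\in(0,\infty)^{A^*}$.

**Definition 1.** A nontrivial $u$ is *regular at $\mu_0$* if:

- **(R1)** Each state has a unique optimal action.
- **(R2)** Whenever $\omega\ne\omega'$ and $c(\omega)=c(\omega')$, there are a reweighting $\mu$ of $\mu_0$ and an action $a\in A^*$ with $r_\mu(a|\omega)\ne r_\mu(a|\omega')$.
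- **(R3)** If there is a trap, then there is one that is strict or has full support.

Only (R2) involves the prior, and it is vacuous when different states call for different actions.

**Theorem 1.** *Let $\Omega$ and $A$ be finite, and fix a full-support prior $\mu_0$.*

1. *If $u$ is regular at $\mu_0$, there is robust learning at $\mu_0$ if and only if all stationary beliefs have adequate knowledge.*
2. *If different states have different signal distributions, then Lebesgue-almost every nontrivial $u$ is regular at $\mu_0$. Hence the equivalence in part 1 holds for almost every $u$.*

KLLR's Theorem 1 equates the absence of traps with learning at all priors on any one network with expanding observations. Under regularity, that is therefore the same as learning at one full-support prior on all such networks. Section 5 explains the argument. Theorem 1 also gives a dichotomy over priors.

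**Corollary 1.** *Suppose different states have different signal distributions. For almost every $u$, either there is robust learning at every prior, or the priors with robust learning form a null set.*

### 3.2. Excludability

A set $\Omega'$ is *distinguishable* from a disjoint set $\Omega''$ if, for every $\omega'\in\Omega'$ and $\varepsilon>0$, a positive-measure set of signals satisfies
$$\sum_{\omega\in\Omega''}f(s|\omega)<\varepsilon f(s|\omega').$$
With finitely many states this agrees with KLLR's definition, by their Lemma 1. *Excludability* holds if $\Omega_{a,b}$ is distinguishable from $\Omega_{b,a}$ for all actions $a,b$. The sufficiency half of their Theorem 2 is:

> **(K2)** Under excludability, there is robust learning at every prior and for every choice set.

To define the test network, let *class* $k\ge0$ consist of the odd multiples of $2^k$. In the *dyadic network*, each agent observes all earlier members of her class. Each member of class $k\ge1$ also observes agent $2^k-1$, who belongs to class $0$. Every agent $n\ge2$ observes someone with index at least $n/3$, so observations are expanding.

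**Theorem 2.** *Let $\Omega$ and $A$ be finite. For every utility function and every full-support prior $\mu_0$, the following are equivalent:*

1. *Excludability holds.*
2. *For every choice set, there is robust learning at $\mu_0$.*
3. *For every two-action choice set, some equilibrium of the dyadic network learns at $\mu_0$.*

By Chen (2026, Example 2), the complete network cannot replace the dyadic one in statement 3.

Necessity comes from a result about an arbitrary fixed action set. Following Chen, say that *escapability* holds if, for each action $a$, the set of states in which $a$ is suboptimal is distinguishable from $\Omega_a$. With two actions this is excludability. On the complete network, its failure precludes learning at some prior. On the dyadic network, more is true.

**Proposition 1.** *If escapability fails, then no equilibrium of the dyadic network learns at any full-support prior.*

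Suppose that $a$ is wrong in a state $\omega^*$ that is not distinguishable from $\Omega_a$. If a herd on $a$ can last forever in *every* state of $\Omega_a$, then it can last forever in $\omega^*$. The complete network may avoid such herds, because its early history can favor some states of $\Omega_a$ heavily over others. A class of the dyadic network does not see that history. It sees one very accurate action, which makes $\Omega_a$ nearly certain and barely changes the relative weights within $\Omega_a$. The resulting herd is likely to survive in each of those states.

## 4. Applications

### 4.1. A Safe Action

In the first example, neither excludability nor escapability determines whether learning is robust.

**Example 1.** Let $\Omega=\{1,2,3\}$. Action $i\in\Omega$ is a guess that pays $1$ in state $i$ and $0$ otherwise. A safe action pays $v\in(0,1)$. The reference measure is uniform on the triangle
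$$\{s\in\mathbb R^3: s_1+s_2+s_3=1,\ s_i<1/2\text{ for all }i\},$$
and $f(s|i)=3s_i$.

Signals near the vertex with $s_k=0$ are arbitrarily strong evidence against state $k$, so escapability holds for every $v$. Excludability fails for every $v$: guess $i$ beats the safe action only in state $i$, and $s_i$ is always less than the sum of the other two coordinates.

If $v\ge1/2$, the uniform belief is a full-support trap, since its posterior is $s$. Now let $v<1/2$, and take any belief not concentrated on state $k$. Signals near the vertex with $s_k=0$ put almost all posterior weight on the other two states. One of the corresponding guesses then beats both guess $k$ and the safe action. So only degenerate beliefs are stationary.

Regularity holds in both cases. By Theorem 1, at every full-support prior, learning is robust if and only if $v<1/2$. $\square$

A variant shows that (R2) cannot be dropped.

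**Example 2.** Add a sign to the state, so that $\Omega=\{1,2,3\}\times\{+,-\}$. Guesses pay as before, regardless of the sign. The safe action pays $3/4$ if the sign is $+$ and $-1$ otherwise. Besides $s$, each agent sees a conditionally independent report of the sign that is correct with probability $2/3$. The six signal distributions are distinct, (R1) holds, and the uniform belief on the three $+$ states is a strict trap.

Nevertheless, learning is robust at the uniform prior. Take any network and equilibrium, and suppose the joint distribution of the first $n-1$ actions does not depend on the sign. Agent $n$'s posterior then makes the two coordinates independent and gives $+$ probability at most $2/3$. The safe action yields at most $1/6$, while the best guess yields at least $1/3$. That guess is almost surely unique and does not depend on the report. So the distribution of the first $n$ actions does not depend on the sign either. By induction, play is the same as in Example 1 with $v<1/3$, where learning is robust. $\square$

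### 4.2. Losing the Early Record

Say that the complete network is *restarted at $N$* if agents $n\le N$ observe all predecessors and agents $n>N$ observe only $N,\dots,n-1$.

**Corollary 2.** *Suppose escapability fails but some equilibrium of the complete network learns at a full-support prior $\mu_0$. For every sufficiently large $N$, the network restarted at $N$ has an equilibrium that does not learn at $\mu_0$.*

In particular, the learning in Chen's counterexample does not survive a single sufficiently late loss of the historical record.

## 5. Theorem 1 and a General Reachability Result

Theorem 1 rests on the following description of the beliefs that networks can generate.

**Theorem 3.** *Let $\mu_0$ have full support, and let $u$ be nontrivial and satisfy (R1) and (R2). Suppose the ordered equilibrium of the complete network learns at $\mu_0$. Then for every full-support belief $\mu$ there are a finite, possibly stochastic network, a set $J$ of its agents, and a profile $e\in A^J$ such that, in the ordered equilibrium,*
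$$\mathbb P(a_J=e)>0\qquad\text{and}\qquad\mathbb P(\omega\mid a_J=e)=\mu(\omega)\ \text{ for all }\omega.$$

Necessity in Theorem 1 follows by considering two cases. If the complete network does not learn, learning is not robust. If it does, Theorem 3 produces a belief at or near a trap. Letting all later agents observe $J$ and one another then gives a wrong herd with positive probability.

The proof of Theorem 3 starts with agents who are usually very accurate but occasionally have less informative neighborhoods. Their actions can shift an observer's odds between $\Omega_a$ and $\Omega_b$ by any amount, with only bounded distortion within those sets. An observer who is biased in this way and also sees a large sample of actions performs a threshold test, choosing $a$ above the threshold and $b$ below it. A suitable sample makes the test statistic different in every state.

Randomizing the observer's neighborhood mixes these tests. Her choice of $a$ can then have any positive, strictly increasing likelihood, up to scale, and her choice of $b$ any positive, strictly decreasing one. Products of the two fill a neighborhood of the constant likelihood, and repetition yields all likelihoods. Biasing the observers also conveys information. But it is done only once, however many observers there are, so its effect can be cancelled exactly.

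## 6. Concluding Remarks

With finitely many states and actions, KLLR's conditions are necessary for robust learning at a given full-support prior. This holds generically for a fixed action set with distinct signal distributions, and always when the choice set varies. Three limitations remain.

First, the network used for Theorem 1 depends on the environment and gives finitely many agents random neighborhoods. Failure is shown in one equilibrium. I do not know whether deterministic networks suffice, as they do for Theorem 2, or whether (R3) can be dropped.

Second, the results are qualitative. The probability of the wrong herd can be very small.

Third, the proofs use finiteness of the state space. They do not cover the infinite state spaces allowed in KLLR's sufficiency results.

# Appendices

Appendix A proves Theorem 3, and then Theorem 1 and Corollary 1. Appendix B is independent of it and proves Proposition 1, Theorem 2, and Corollary 2. Throughout, $\Gamma=\max_{a,d,\omega}|u(a,\omega)-u(d,\omega)|$.

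## A. Backbone Results

Sections A.1–A.3 maintain the hypotheses of Theorem 3, and all agents there play the ordered equilibrium. Nontriviality gives $|A^*|\ge2$.

### A.1. Scripts and Available Laws

A *script* is a finite network divided into consecutive *blocks*, together with an action in $A^*$ for each block, called its *line*. The last agent of a block is its *speaker*. There are two requirements:

- Members of a block observe only earlier members of that block and speakers of earlier blocks.
- The event $E$ that every speaker takes her line has positive probability.

Lines do not constrain behavior; they only name the event $E$. The script's *likelihood* is $L(\omega)=\mathbb P(E|\omega)>0$, and the empty script has $L=1$. The posterior given $E$ is proportional to $\mu_0L$. So it suffices to find a script with $L\propto\mu/\mu_0$.

A *law* $y$ specifies a distribution $y(\cdot|\omega)$ on $A$ for each state. It is *available after* a script if one can append a block whose speaker's action has distribution $y(\cdot|\omega)$ conditional on $\omega$ and $E$.

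**Lemma 1.**

1. *Two scripts placed one after the other, with no links between them, form a script. Its likelihood is the product of theirs, and any law available after either is available after it.*
2. *Let $y_1,\dots,y_m$, not necessarily distinct, be available after a script with likelihood $L$. If their blocks are all appended, each linked only to that script, their speakers act independently with these laws, given $\omega$ and $E$. Assigning them lines $d_i\in A^*$ with $y_i(d_i|\cdot)>0$ gives a script with likelihood $L\prod_iy_i(d_i|\cdot)$.*
3. *The laws available after a given script form a convex set.*

**Proof.** An agent's strategy is determined by the joint distribution of the state and her observations. It is unaffected by agents whom she observes neither directly nor indirectly. Given the state and the earlier speakers' actions, a block's actions depend only on its own signals and neighborhoods, which are independent across blocks. This proves parts 1 and 2.

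For part 3, take blocks with laws $y_i$ and probability weights $p_i$. Form one block from all their non-speakers, followed by one new speaker. With probability $p_i$, she draws her neighborhood as the $i$th original speaker would. She knows her realized neighborhood, and its draw is independent of everything else. So in that case she has the same posterior, and takes the same action, as that speaker would. Her law is $\sum_ip_iy_i$. ∎

Let $\mathcal Y$ be the set of laws available after some script, and $\overline{\mathcal Y}$ its closure. Both are convex by Lemma 1. Let $A^+$ be the set of actions with positive probability under some law in $\mathcal Y$. Call $y\in\overline{\mathcal Y}$ *positive* if $y(d|\omega)>0$ for all $d\in A^+$ and all $\omega$. Each available law has the same support in every state, so mixing gives a positive $q\in\mathcal Y$. Fix this $q$.

Let $o$ be the law that takes $c(\omega)$ in state $\omega$. The first $n$ agents of the complete network form a block. Since that network learns, $o$ is a limit of laws available after the empty script. In particular, $o\in\overline{\mathcal Y}$ and $A^*\subseteq A^+$.

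### A.2. Threshold Tests

In this subsection, $a$ and $b$ are any two distinct actions in $A^*$.

**Lemma 2.** *There is a constant $C$ such that, for all $R_a,R_b\ge1$, some script has a likelihood that, after rescaling, is within a factor $C$ of $R_a$ on $\Omega_a$, of $R_b$ on $\Omega_b$, and of $1$ elsewhere.*

**Proof.** Fix a script, with likelihood $L_q$, after which $q$ is available. By Lemma 1, $(R_ao+q)/(R_a+1)$ is a limit of laws available after this script. Its probability of $a$ is positive and proportional to $R_a\mathbf 1_{\Omega_a}+q(a|\cdot)$. Choose one of these laws whose probability of $a$ is within a factor $2$ of the limit in every state. Do the same for $b$, and append the two blocks with lines $a$ and $b$. After rescaling, the likelihood is within a factor $4$ of
$$L_q\,\big(R_a\mathbf 1_{\Omega_a}+q(a|\cdot)\big)\big(R_b\mathbf 1_{\Omega_b}+q(b|\cdot)\big).$$
Since $L_q$ and $q$ are fixed and positive, the claim follows. ∎

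For $D\subseteq\Omega$, let $[D]_{ab}$ be the law that takes $a$ on $D$ and $b$ elsewhere. For a positive law $z$, define
$$\varphi_z^{ab}(\omega)=\max_{\theta\in\Omega_a}\sum_{d\in A^+}z(d|\omega)\log z(d|\theta)-\max_{\theta\in\Omega_b}\sum_{d\in A^+}z(d|\omega)\log z(d|\theta).$$

**Lemma 3.** *If $z$ is positive and $\tau\in\mathbb R$ is not a value of $\varphi_z^{ab}$, then $[\{\varphi_z^{ab}>\tau\}]_{ab}\in\overline{\mathcal Y}$.*

**Proof.** The function $\varphi^{ab}_z$ depends continuously on positive $z$, so we may assume $z\in\mathcal Y$. Fix a script after which $z$ is available, and a number $M>|\tau|+\max_{d\in A^+,\theta}|\log z(d|\theta)|$.

For each $m$, concatenate this script with the one from Lemma 2 for $R_a=e^{mM}$ and $R_b=e^{m(M+\tau)}$. Append a single block consisting of $m$ copies of the block for $z$ and one new speaker. She observes all speakers of the script and the last agent of each copy.

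On $E$, let $\hat x$ be the empirical distribution of the $m$ sampled actions. Up to a term common to all states, the logarithm of her social belief in state $\theta$ is
$$m\Big[\rho(\theta)+\sum_{d\in A^+}\hat x(d)\log z(d|\theta)\Big]+O(1).$$
Here $\rho$ equals $M$ on $\Omega_a$, $M+\tau$ on $\Omega_b$, and $0$ elsewhere. The error is bounded uniformly in $m$ and $\hat x$.

The bracket is bounded below by a positive constant on $\Omega_a\cup\Omega_b$ and is nonpositive elsewhere. Given $\omega$ and $E$, the law of large numbers yields $\hat x\to z(\cdot|\omega)$ in probability. So the maximum of the bracket on $\Omega_a$, minus its maximum on $\Omega_b$, tends in probability to $\varphi_z^{ab}(\omega)-\tau$. Her social belief therefore concentrates on $\Omega_a$ if this number is positive, and on $\Omega_b$ if it is negative.

Finally, $r_\mu(a|\omega)\to1$ for every $\omega$ as $\mu(\Omega_a)\to1$. Indeed, $f>0$ implies that after each fixed signal the posterior concentrates on $\Omega_a$, which makes $a$ uniquely optimal; dominated convergence then applies. The same holds for $b$. Thus the new speaker's law converges to the stated one. ∎

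**Lemma 4.** *For every positive $y$, there is a positive $z$ such that $y(a|\omega)\ne y(a|\omega')$ implies $\varphi_z^{ab}(\omega)\ne\varphi_z^{ab}(\omega')$.*

**Proof.** All estimates are for $\varepsilon\to0$. First consider $z=(1-\varepsilon)o+\varepsilon q$. Then
$$\sum_{d\in A^+}z(d|\omega)\log z(d|\theta)=\mathbf 1\{c(\omega)\ne c(\theta)\}\log\varepsilon+O(1),$$
so $\varphi_z^{ab}=(\mathbf 1_{\Omega_a}-\mathbf 1_{\Omega_b})\log(1/\varepsilon)+O(1)$. For small $\varepsilon$, Lemma 3 with $\tau=\frac12\log(1/\varepsilon)$ gives $[\Omega_a]_{ab}\in\overline{\mathcal Y}$. A sufficiently high threshold gives $[\varnothing]_{ab}\in\overline{\mathcal Y}$.

We may therefore take instead the positive law
$$z=\tfrac{1-\varepsilon}{2}\,[\Omega_a]_{ab}+\tfrac{1-\varepsilon}{2}\,[\varnothing]_{ab}+\varepsilon y.$$
For $\theta\in\Omega_a$, $\theta'\in\Omega_b$, and $d\in A^+$,
$$\log\frac{z(d|\theta)}{z(d|\theta')}=\mathbf 1\{d=a\}\log(1/\varepsilon)+O(1).\tag{2}$$

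Suppose $y(a|\omega)\ne y(a|\omega')$, and put $\delta=z(\cdot|\omega)-z(\cdot|\omega')$. A difference of two maxima lies between the smallest and largest termwise differences. Hence $\varphi_z^{ab}(\omega)-\varphi_z^{ab}(\omega')$ lies between the minimum and the maximum, over $(\theta,\theta')\in\Omega_a\times\Omega_b$, of $\sum_d\delta(d)\log[z(d|\theta)/z(d|\theta')]$. By (2),
$$\varphi_z^{ab}(\omega)-\varphi_z^{ab}(\omega')=\delta(a)\log(1/\varepsilon)+O(\|\delta\|_1).\tag{3}$$

If both or neither of $\omega,\omega'$ lie in $\Omega_a$, then $\delta=\varepsilon\,(y(\cdot|\omega)-y(\cdot|\omega'))$. Otherwise $|\delta(a)|\to1/2$. In either case $|\delta(a)|/\|\delta\|_1$ is bounded away from zero, so (3) is nonzero for small $\varepsilon$. There are finitely many pairs of states, so one $\varepsilon$ works for all. ∎

### A.3. Reachability

**Proof of Theorem 3.** Call $\omega$ and $\omega'$ *equivalent* if $y(d|\omega)=y(d|\omega')$ for all $y\in\overline{\mathcal Y}$ and all $d\in A^*$. Let $V$ be the space of real functions on $\Omega$ that are constant on equivalence classes. Every script's likelihood lies in $V$: conditioning block by block expresses it as a product of functions $y(d|\cdot)$ with $y\in\mathcal Y$ and $d\in A^*$. Fix distinct $a,b\in A^*$.

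*Step 1: one statistic orders all classes.* Let $\omega,\omega'$ be inequivalent, so that $y(d|\omega)\ne y(d|\omega')$ for some $y\in\overline{\mathcal Y}$ and $d\in A^*$. Mixing in a little of $q$, we may take $y$ positive. If $d\ne a$, Lemmas 4 and 3 for the pair $(d,a)$ give a law in $\overline{\mathcal Y}$ that takes $a$ in exactly one of the two states. Thus each inequivalent pair is separated by the probability of $a$ under some law in $\overline{\mathcal Y}$.

Mix these finitely many laws and $q$, with positive weights that avoid finitely many hyperplanes. The result is a positive law whose probability of $a$ separates all inequivalent pairs. Lemma 4 gives a positive $z$ such that $\varphi_z^{ab}$ separates them too. This function cannot separate equivalent states, since Lemma 3 would then give a law in $\overline{\mathcal Y}$ that does so. Its level sets are therefore exactly the classes. Label them $C_1,\dots,C_k$ in increasing order of $\varphi_z^{ab}$.

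*Step 2: every positive $\ell\in V$ is proportional to a script's likelihood.* For $j=1,\dots,k$, put
$$\alpha_j=\mathbf 1_{C_j\cup\dots\cup C_k},\qquad\beta_j=\mathbf 1_{C_1\cup\dots\cup C_j}.$$
Each family is a basis of $V$. Let $x$ be the function equal to $j$ on $C_j$. Then
$$x=\sum_{j=1}^k\alpha_j,\qquad\frac1x=\sum_{j<k}\Big(\frac1j-\frac1{j+1}\Big)\beta_j+\frac1k\beta_k,$$
and all coefficients are strictly positive.

By Lemma 3 and Step 1, there are $y_j,y'_j\in\mathcal Y$ with $y_j(a|\cdot)$ arbitrarily close to $\alpha_j$ and $y'_j(b|\cdot)$ arbitrarily close to $\beta_j$. These functions lie in $V$. Fix approximations close enough that:

- $(y_j(a|\cdot))_j$ is a basis of $V$ in which $x$ has strictly positive coordinates;
- $(y'_j(b|\cdot))_j$ is a basis of $V$ in which $1/x$ has strictly positive coordinates.

By Lemma 1, all $2k$ laws are available after one script. Let $L_0\in V$ be its likelihood.

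The function $x\,(\ell/L_0)^{1/n}$ lies in $V$ and tends to $x$ as $n\to\infty$. For large $n$, it too has positive coordinates in the first basis. By convexity, there are laws $y,y'$ available after the same script with
$$y(a|\cdot)\propto x\,(\ell/L_0)^{1/n},\qquad y'(b|\cdot)\propto1/x.$$
Append $n$ copies of the block for $y$ with line $a$, and $n$ copies of the block for $y'$ with line $b$. The resulting likelihood is proportional to
$$L_0\cdot x^n\,(\ell/L_0)\cdot x^{-n}=\ell.$$

*Step 3: the classes are singletons.* Since $o\in\overline{\mathcal Y}$, equivalent states have the same optimal action. So $\mu/\mu_0\in V$ for every reweighting $\mu$ of $\mu_0$, and Step 2 gives a script whose posterior is $\mu$. A one-agent block that observes all its speakers has law $r_\mu$. Hence $r_\mu\in\mathcal Y$, and (R2) implies that no two distinct states are equivalent.

Thus $V=\mathbb R^\Omega$. For an arbitrary full-support $\mu$, apply Step 2 to $\ell=\mu/\mu_0$. Take $J$ to be the speakers and $e$ their lines. ∎

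### A.4. Traps

A trap without full support cannot be reached in finite time. The next lemma shows that coming close to a strict trap is enough.

**Lemma 5.** *Suppose there is a trap that is strict or has full support. Then for some full-support prior $\mu$, the complete network has an equilibrium in which, with positive probability, all agents take the same suboptimal action.*

**Proof.** Let $\nu$ be the trap, $a$ its action, and $T$ its support. If $T=\Omega$, take $\mu=\nu$ and let everyone choose $a$ on the equilibrium path.

Otherwise (1) holds with some $\eta>0$. Take $\mu\propto\nu+\varepsilon\mathbf 1_{\Omega\setminus T}$, where
$$\kappa=\min\Big\{\frac12,\frac{\eta}{2\Gamma}\Big\},\qquad0<\varepsilon\le\frac{\kappa\,\eta\,\min_{\omega\in T}\nu(\omega)}{2\Gamma|\Omega|}.$$
In any equilibrium, let $\pi_n(\omega)$ be the probability in state $\omega$ that the first $n$ agents take $a$. We show by induction that $\pi_n\ge1-\kappa$ on $T$. This holds for $\pi_0=1$.

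Suppose it holds for all indices below $n$, and let $1\le j\le n$. For $d\ne a$ and almost every $s$, (1) gives
$$\sum_{\omega\in T}\nu(\omega)\pi_{j-1}(\omega)f(s|\omega)[u(a,\omega)-u(d,\omega)]\ge(\eta-\kappa\Gamma)\sum_{\omega\in T}\nu(\omega)f(s|\omega).$$
So, after an unbroken run of $a$, agent $j$ can choose another action only at signals with
$$\frac\eta2\sum_{\omega\in T}\nu(\omega)\pi_{j-1}(\omega)f(s|\omega)\le\Gamma\varepsilon\sum_{\omega\notin T}\pi_{j-1}(\omega)f(s|\omega).$$
Multiply by her probability of choosing another action, integrate over $s$, and sum over $j\le n$. The sums telescope:
$$\frac\eta2\sum_{\omega\in T}\nu(\omega)(1-\pi_n(\omega))\le\Gamma\varepsilon\sum_{\omega\notin T}(1-\pi_n(\omega))\le\Gamma\varepsilon|\Omega|.$$
The choice of $\varepsilon$ completes the induction. So everyone takes $a$ with probability at least $1/2$ in each state of $T$, including one in which $a$ is suboptimal. ∎

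**Proof of Theorem 1, part 1.** Sufficiency is (K1). For necessity, suppose there is a trap. If the ordered equilibrium of the complete network does not learn at $\mu_0$, we are done.

Otherwise, (R3) and Lemma 5 give a full-support $\mu$ and an equilibrium $\sigma$ of the complete network at prior $\mu$ in which a wrong herd has positive probability. Apply Theorem 3 to $\mu$, obtaining a network on agents $1,\dots,N$, a set $J$, and a profile $e$. Let each $n>N$ observe $J\cup\{N+1,\dots,n-1\}$. Observations are expanding.

Conditional on $a_J=e$, the agents after $N$ face the complete-network game with prior $\mu$. Let them play $\sigma$ on that event, and let all other choices follow the ordered rule. This is an equilibrium. With positive probability, all agents after $N$ take a suboptimal action, so it does not learn. ∎

### A.5. Genericity

**Proof of Theorem 1, part 2.** Condition (R1) holds outside finitely many hyperplanes. For the other two conditions, we use the following consequence of Fubini's theorem: a Borel set is null if it meets every line in some fixed direction at most once.

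*Condition (R3).* Fix an action $a$ and a state $\omega^*$. Let $G$ be the set of $u$ for which (1) holds with $\eta=0$ for some $\nu$ with $\nu(\omega^*)>0$. Define $G^\circ$ in the same way, but requiring some $\eta>0$.

Both sets are Borel. Indeed, for fixed $k$ and $\eta$, the pairs $(u,\nu)$ that satisfy (1) and $\nu(\omega^*)\ge1/k$ form a closed set. Its projection is closed because the simplex is compact, and $G$ and $G^\circ$ are countable unions of such projections.

Adding a positive constant to $u(a,\cdot)$ takes any point of $G$ into $G^\circ$. So each line in that direction meets $G\setminus G^\circ$ at most once, and $G\setminus G^\circ$ is null.

Now let $u$ lie outside these finitely many null sets and have a trap with action $a$. Choose $\omega^*$ in its support where $a$ is suboptimal. Then $u\in G$, and hence $u\in G^\circ$. The corresponding belief makes $a$ uniquely optimal and has $\omega^*$ in its support. It is therefore a strict trap.

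*Condition (R2).* Fix a nonconstant map $c:\Omega\to A$. Let $U_c$ be the open convex set of $u$ for which $c(\theta)$ is uniquely optimal in each state $\theta$. Fix $\omega\ne\omega'$ with $c(\omega)=c(\omega')=a$. The function $g=f(\cdot|\omega)-f(\cdot|\omega')$ is positive on a set of positive measure, since the two signal distributions differ.

Write $\mu^\lambda$ for the reweighting with weights $\lambda$. It suffices to show that the Borel set
$$Z=\{u\in U_c:\ r_{\mu^\lambda}(a|\omega)=r_{\mu^\lambda}(a|\omega')\text{ for all rational }\lambda\}$$
is null.

Obtain $u_t$ from $u$ by adding $t/\mu_0(\omega)$ to $u(a,\omega)$ and subtracting $t/\mu_0(\omega')$ from $u(a,\omega')$. At belief $\mu^\lambda$ and signal $s$, actions $d$ are ranked by
$$W_d(s,\lambda,t)=\sum_\theta\lambda_{c(\theta)}\mu_0(\theta)f(s|\theta)u_t(d,\theta).$$
Only $W_a$ depends on $t$, and it does so with slope $\lambda_ag(s)$. Let $I(s,\lambda,t)$ indicate that $a$ is chosen. For $t<t'$,
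$$[I(s,\lambda,t')-I(s,\lambda,t)]\,g(s)\ge0.\tag{4}$$

Suppose $u_t,u_{t'}\in Z$. For each rational $\lambda$, the left side of (4) then integrates to zero. Hence there is a signal $s$ with $g(s)>0$ such that $I(s,\lambda,t)=I(s,\lambda,t')$ for all rational $\lambda$.

At this signal, put $m(\lambda,t)=W_a-\max_{d\ne a}W_d$, and let $\bar t=(t+t')/2$. Since $u_{\bar t}\in U_c$, the value $m(\lambda,\bar t)$ is positive when $\lambda$ is sufficiently concentrated on $a$. It is negative when $\lambda$ is sufficiently concentrated on another action in $A^*$. By continuity it vanishes at some strictly positive $\lambda$. There $m(\lambda,t)<0<m(\lambda,t')$, and these inequalities persist at nearby rational $\lambda$. This contradicts the choice of $s$. So each line $\{u_t\}$ meets $Z$ at most once, and $Z$ is null.

Taking a finite union over $c,\omega,\omega'$ shows that almost every nontrivial $u$ is regular. If $u$ is trivial, every belief has adequate knowledge, and the equivalence follows from (K1). ∎

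**Proof of Corollary 1.** The exceptional sets for (R1) and (R3) do not depend on the prior. The equalities defining $Z$ are jointly Borel in $(u,\mu_0)$. By Fubini's theorem, almost every nontrivial $u$ is therefore regular at almost every prior. If such a $u$ has a trap, robust learning fails at those priors by Theorem 1. Any $u$ without a trap is covered by (K1). ∎

## B. Excludability

The first half of the next proof is a quantitative form of the overturning principle of Smith and Sørensen (2000). The second half adapts the comparison of deviation probabilities in KLLR's Lemma SA.1; see also Chen (2026, Lemma 3). What is added is that starting from one accurate action supplies a herd that survives in all states of $\Omega_a$ at once.

**Lemma 6.** *Suppose escapability fails and $\mu_0$ has full support. There is $\varepsilon>0$ such that the following holds in every network and equilibrium. Let $n_0<n_1<\cdots$ be agents such that $n_0$ acts optimally with probability at least $1-\varepsilon$ in every state, and each $n_j$ with $j\ge1$ observes exactly $n_0,\dots,n_{j-1}$. Then, with positive probability, all these agents take the same suboptimal action.*

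**Proof.** Since escapability fails, there are an action $a$, a state $\omega^*$ in which $a$ is suboptimal, and a constant $K$ such that
$$f(s|\omega^*)\le K\sum_{\omega\in\Omega_a}f(s|\omega)\quad\text{for a.e. }s.\tag{5}$$
In particular, $\Omega_a$ is nonempty. Let $\gamma>0$ be the smallest advantage of $a$ over another action on $\Omega_a$. Let $X$ be the set of states in which $a$ is suboptimal. Let $H_j$ be the event that $n_0,\dots,n_j$ all take $a$, and put $H_\infty=\bigcap_jH_j$.

Agent $n_j$ knows whether $H_{j-1}$ has occurred, and she could always choose $a$ when it has. Optimality therefore implies
$$\mathbb E\big[(u(a,\omega)-u(a_{n_j},\omega))\,\mathbf 1_{H_{j-1}\setminus H_j}\big]\le0.$$
On $H_{j-1}\setminus H_j$, the payoff difference is at least $\gamma$ for states in $\Omega_a$, at least $-\Gamma$ for states in $X$, and nonnegative otherwise. Summing over $j\ge1$,
$$\gamma\,\mathbb P(\omega\in\Omega_a,\ H_0\setminus H_\infty)\le\Gamma\,\mathbb P(\omega\in X,\ H_0)\le\Gamma\varepsilon.$$
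Thus, for each $\omega\in\Omega_a$,
$$\mathbb P(H_\infty|\omega)\ge1-\varepsilon-\frac{\Gamma\varepsilon}{\gamma\mu_0(\omega)}.$$
Choose $\varepsilon$ so that the right side is positive for all $\omega\in\Omega_a$.

Let $\sigma_j(s)$ be the probability that $n_j$ departs from $a$ after $H_{j-1}$ and signal $s$, and put $h_j(\omega)=\int\sigma_j(s)f(s|\omega)\,ds$. Then
$$\mathbb P(H_\infty|\omega)=\mathbb P(H_0|\omega)\prod_{j\ge1}(1-h_j(\omega)).$$
This is positive on $\Omega_a$, so $\sum_jh_j(\omega)<\infty$ there. By (5), $\sum_jh_j(\omega^*)<\infty$. Each $H_j$ has positive probability in the states of $\Omega_a$, and hence in $\omega^*$, so no factor vanishes at $\omega^*$. It follows that $\mathbb P(H_\infty|\omega^*)>0$. ∎

**Proof of Proposition 1.** Suppose an equilibrium of the dyadic network learns at a full-support prior. For large $k$, agent $n_0=2^k-1$ is then as accurate as Lemma 6 requires. Let $n_1,n_2,\dots$ be the members of class $k$. By the lemma, they all take a suboptimal action with positive probability, which contradicts learning. ∎

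**Proof of Theorem 2.** Statement 1 implies statement 2 by (K2). Statement 2 implies statement 3 because the dyadic network has expanding observations.

If statement 1 fails, there are actions $a,b$ such that $\Omega_{b,a}$ is not distinguishable from $\Omega_{a,b}$. For the choice set $\{a,b\}$, these are the states in which $a$ is suboptimal and uniquely optimal, respectively. So escapability fails for that choice set, and statement 3 fails by Proposition 1. ∎

**Proof of Corollary 2.** In the given equilibrium, every sufficiently late agent $N$ is as accurate as Lemma 6 requires. Keep the strategies of agents $1,\dots,N$, and extend them to an equilibrium of the restarted network by choosing best responses in order. Apply Lemma 6 with $n_j=N+j$. ∎
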